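# Value and finite approximation of zero-sum continuous-time Markov games with near-monotone average payoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-person zero-sum continuous-time Markov games with denumerable state space, compact action sets, continuous data and nonexplosive dynamics, under the long-run expected average payoff. We prove that an irreducible game has a value, with no drift or recurrence condition, if its payoff rate tends to $+\infty$ or to a finite limit as the state grows. An example shows that boundedness of the payoff rate is not enough. When the payoff rate tends to $+\infty$, explicit finite games give approximations that converge to the value. Suppose also that the minimizer has one stabilizing strategy, with Lyapunov function $w$, and that $w^\delta$ obeys a growth bound with constant $\theta\ge0$ for some $\delta>1$. Then both players have optimal stationary strategies, and truncation at state $n$ has error $O(w(n+1)^{-(\delta-1)/(1+\theta)})$. In the worst case, no method based on the states $0,\dots,n$ achieves a better order. The results apply to a population that is supercritical under some actions.

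*Keywords:* Continuous-time zero-sum Markov games; Average payoff; Near-monotone payoff; One-sided drift condition; Finite approximation

## 1. Introduction

We consider a zero-sum Markov game $\mathcal G$ in continuous time, on a denumerable state space, in which player 1 maximizes and player 2 minimizes the long-run expected average payoff. Transition and payoff rates may be unbounded. Hoffman and Karp [7] solved the irreducible game with finitely many states and actions. For denumerable states, the standard theory adds a drift inequality that must hold for *all* actions of *both* players; see [5,12], and [1,4] for uniform recurrence conditions in discrete time. Under such an inequality, Lorenzo, Hernández-Noriega and Prieto-Rumeau [11] approximated the value by finite games and obtained convergence rates.

This hypothesis says that the system is stable whatever the players do. It excludes games in which stability is itself contested, such as a population that grows unless it is treated, or a queue that an adversary tries to overload. We show that, when large states favor the maximizer, the value exists and can be approximated without this hypothesis. There are two main results.

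The first needs only compactness, continuity, nonexplosion and a payoff rate bounded below. Let $\kappa$ be the lower limit, as the state grows, of the value of the one-shot game defined by the payoff rate. Take the infima over the initial states of the lower and upper values of $\mathcal G$, and cap both at $\kappa$. Theorem 3.3 states that the two numbers coincide and are the limit of a sequence computed from finite games. It follows that an irreducible game has a value if its payoff rate tends to $+\infty$ or to a finite limit (Theorem 3.4). A general bounded payoff rate does not suffice (Example 3.6). We also obtain a game version of Foster's criterion (Corollary 3.7).

The second result is quantitative. We ask for a drift inequality under *one* strategy of player 2, with Lyapunov function $w$. Under the other strategies we only bound the growth of $w^\delta$, through a constant $\theta$ that may be arbitrarily large. We obtain computable upper and lower bounds, with stationary strategies that guarantee them (Theorem 3.10). For irreducible games the gap is $O(w(n+1)^{-\gamma})$, where
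$$\gamma=\frac{\delta-1}{1+\theta}$$
(Theorem 3.11). This order is the best possible for every $\delta>1$ and $\theta\ge0$ (Proposition 4.3). The difficulty is that the optimal strategies of the finite games need not satisfy any drift inequality for $w$. We build a Lyapunov function for them by interpolating between $w^\delta$ and the solution of the finite game.

Near-monotone costs, which penalize large states, are a classical substitute for stability in one-player minimization; see Borkar [3], and Hernández-Lerma [6] for optimization over the initial state. Condition (c) of Theorem 3.4 is modeled on one used for controlled diffusions in [2]. For games, the closest existence result known to us is that of Sennott [14], who assumes a priori bounds on the relative discounted values. Related bounds are used for minimax control in [9]. Theorem 3.3 assumes no such bound. Its proof adapts two known ideas to truncated games: discounted values are normalized by their minimum, as in Schäl [13], and a discount optimal strategy secures the least normalized discounted value, as in the study of easy initial states [17].

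Truncations of average-cost control problems are treated in [15]. The redirection of the truncated transitions affects convergence even for uncontrolled chains [8]; here it is left to the minimizer. In [10], an optimal policy of a truncated queueing model is spliced with a stabilizing policy, but a drift condition on the former is assumed. We know of no earlier rate under our hypotheses, even for one player.

Regarding notation, $\mathbf I_D$ is the indicator of $D$, $x\wedge y=\min\{x,y\}$, $x^+=\max\{x,0\}$, $\|u\|=\sup|u|$, and $0\cdot\infty=0$. A continuous function $f$ on a product of two compact metric spaces defines a one-shot game that has optimal mixed actions. Its value is denoted by $\operatorname{val}f$.

Section 2 describes the model and proves a verification lemma. Section 3 constructs the finite games and proves the main results. Section 4 treats population systems, including one that shows the rate to be optimal.

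## 2. Definitions, assumptions, and preliminaries

The game model $\mathcal G$ consists of:

- the state space $S=\{0,1,2,\dots\}$;
- nonempty action sets $A(i)$ and $B(i)$ for players 1 and 2 in each state $i$;
- transition rates $q_{ij}(a,b)$, nonnegative for $j\ne i$, with $\sum_jq_{ij}(a,b)=0$;
- a payoff rate $r(i,a,b)$, paid by player 2 to player 1.

A *Markov strategy* $\pi^1$ of player 1 assigns a probability measure $\pi^1_t(\cdot|i)$ on $A(i)$ to each time $t$ and state $i$, measurably in $t$. It is *stationary* if it does not depend on $t$. Strategies $\pi^2$ of player 2 are defined likewise. We write $\phi$ and $\psi$ for stationary strategies of players 1 and 2. A strategy written in place of an action means integration against the measure that it prescribes in the current state.

The following assumption is in force throughout.

**Assumption 2.1.**

(i) The sets $A(i)$ and $B(i)$ are compact metric spaces. The functions $r(i,\cdot,\cdot)$ and $q_{ij}(\cdot,\cdot)$ are continuous for all $i,j\in S$.

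(ii) The payoff rate is bounded below. After adding a constant, we take $r\ge0$.

(iii) Under every pair of Markov strategies, the state process $\{x(t)\}$ is nonexplosive.

By (i), $q(i):=\max_{a,b}|q_{ii}(a,b)|$ is finite. As in [11], a *Lyapunov function* is a nondecreasing $w:S\to[1,\infty)$ that tends to infinity. Condition (iii) holds if $\sum_jq_{ij}(a,b)w(j)\le cw(i)$ for such a $w$ and any constant $c$. Thus it allows transience and exponential growth.

Define
$$J_T(i,\pi^1,\pi^2)=\frac1T\,E^{i,\pi^1,\pi^2}\int_0^Tr(x(t),\pi_t^1,\pi_t^2)\,dt,\qquad J=\limsup_{T\to\infty}J_T,$$
$$L(i)=\sup_{\pi^1}\inf_{\pi^2}J(i,\pi^1,\pi^2),\qquad U(i)=\inf_{\pi^2}\sup_{\pi^1}J(i,\pi^1,\pi^2).$$
We always have $L\le U$. The game has a *value* at $i$ if $L(i)=U(i)$, the value $+\infty$ being allowed.

**Definition 2.2.** The strategy $\pi^1$ *guarantees* $g$ at $i$ if $\liminf_T\inf_{\pi^2}J_T(i,\pi^1,\pi^2)\ge g$. The strategy $\pi^2$ guarantees $g$ at $i$ if $\limsup_T\sup_{\pi^1}J_T(i,\pi^1,\pi^2)\le g$.

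These properties imply $L(i)\ge g$ and $U(i)\le g$, respectively. A strategy that guarantees the value is *optimal*.

**Definition 2.3.** A nonempty set $X\subseteq S$ is a *trap* if for each $i\in X$ there is $b\in B(i)$ such that $q_{ij}(a,b)=0$ for all $a\in A(i)$ and $j\notin X$. The game is *irreducible* if every pair of deterministic stationary strategies yields an irreducible chain.

In an irreducible game the only trap is $S$. Irreducibility does not include recurrence.

The payoff at large states is measured by
$$\kappa_n=\inf_{i>n}\operatorname{val}r(i,\cdot,\cdot),\qquad\kappa=\lim_{n\to\infty}\kappa_n\in[0,\infty].$$
For a function $u$ on $S$ that is bounded above or below and finite at $i$, put
$$Q^{a,b}u(i)=\sum_jq_{ij}(a,b)u(j),\qquad H^{a,b}u(i)=r(i,a,b)+Q^{a,b}u(i).$$
Since the off-diagonal rates are nonnegative,
$$u\le u'\ \text{ and }\ u(i)=u'(i)\quad\Longrightarrow\quad Q^{a,b}u(i)\le Q^{a,b}u'(i).\tag{2.1}$$

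**Lemma 2.4.** *Let $g\in\mathbb R$.*

(i) *Let $u:S\to[0,\infty]$ satisfy $H^{a,\psi}u(i)\le g$ for all $a$ whenever $u(i)<\infty$. Then $TJ_T(i,\pi^1,\psi)\le gT+u(i)$ for all $i$, $\pi^1$ and $T$.*

(ii) *Let $u:S\to\mathbb R$ be bounded above and satisfy $H^{\phi,b}u(i)\ge g$ for all $i$ and $b$. Then $TJ_T(i,\phi,\pi^2)\ge gT+u(i)-\sup u$ for all $i$, $\pi^2$ and $T$.*

**Proof.** (i) We may assume that $u$ is finite at the initial state. Under $\psi$, the rates from $\{u<\infty\}$ into $\{u=\infty\}$ vanish, so the process stays in $\{u<\infty\}$. Let $\tau_m$ be the exit time from the finite set $\{k\le m:u(k)<\infty\}$. For $k$ in this set, $\sum_j|q_{kj}(a,\psi)|u(j)\le g+2q(k)u(k)$. Hence Dynkin's formula applies to the stopped process, and
$$E\,u(x(T\wedge\tau_m))+E\int_0^{T\wedge\tau_m}r\,dt\le u(i)+g\,E[T\wedge\tau_m].$$
Discard the first term and let $m\to\infty$. Nonexplosion gives $\tau_m\to\infty$ almost surely, and the claim follows by monotone convergence.

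(ii) Apply Dynkin's formula in the same way to $\sup u-u\ge0$. The required bound on finite sets holds because each $r(k,\cdot,\cdot)$ is bounded. We get $E\int_0^{T\wedge\tau_m}r\,dt\ge g\,E[T\wedge\tau_m]+u(i)-\sup u$, and we let $m\to\infty$. ∎

## 3. Finite state and action approximations

### 3.1. The finite games

Fix positive sequences $\alpha_n\to0$ and $\varepsilon_n\to0$. Let $S_n=\{0,\dots,n\}$, and let $R_n$ be the maximum of $r$ over these states. For $i\in S_n$, choose a finite set $A_n(i)\subseteq A(i)$ such that each $a\in A(i)$ admits $a'\in A_n(i)$ with
$$|r(i,a,b)-r(i,a',b)|+\frac{R_n}{\alpha_n}\sum_{j\le n}|q_{ij}(a,b)-q_{ij}(a',b)|\le\varepsilon_n\quad\text{for all }b\in B(i).\tag{3.1}$$
Choose $B_n(i)\subseteq B(i)$ symmetrically. Such sets exist by uniform continuity. For Lipschitz data it is enough to bound a Hausdorff distance, as in [11].

The game $\mathcal G_n$ is played on $S_n$ with these actions and with discount rate $\alpha_n$. In addition, *player 2 chooses the state of $S_n$ to which a jump out of $S_n$ is redirected*. It is best for him to choose a state of least value, so the Shapley equation [16] is
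$$\alpha_nV_n(i)=\operatorname*{val}_{A_n(i)\times B_n(i)}\Big\{r(i,a,b)+\sum_{j\le n}q_{ij}(a,b)V_n(j)+\sum_{j>n}q_{ij}(a,b)\min V_n\Big\},\quad i\in S_n.\tag{3.2}$$
Take $\Lambda\ge\max_{i\le n}q(i)$, add $\Lambda V_n(i)$ to both sides, and divide by $\Lambda+\alpha_n$. This turns (3.2) into the fixed point equation of a contraction of $[0,R_n/\alpha_n]^{S_n}$, with modulus $\Lambda/(\Lambda+\alpha_n)$. Thus $V_n$ exists, and it is approximated at a geometric rate by solving matrix games.

Put
$$g_n=\alpha_n\min V_n,\qquad v_n=V_n-\min V_n\ \text{ on }S_n,\qquad v_n=0\ \text{ off }S_n.$$
Define stationary strategies $\phi^n,\psi^n$ of $\mathcal G$ as follows. At $i\in S_n$ they are optimal in the matrix game of (3.2). At $i>n$ they are optimal in the one-shot game $r(i,\cdot,\cdot)$.

**Lemma 3.1.** *For all $i\in S_n$, $a\in A(i)$ and $b\in B(i)$,*
$$H^{\phi^n,b}v_n(i)\ge g_n-\varepsilon_n,\qquad H^{a,\psi^n}v_n(i)\le g_n+\varepsilon_n+\alpha_nv_n(i).\tag{3.3}$$
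*Moreover, $H^{\phi^n,b}v_n\ge\rho_n:=(g_n-\varepsilon_n)\wedge\kappa_n$ on all of $S$, and $\phi^n$ guarantees $\rho_n$ at every state.*

**Proof.** The expression in braces in (3.2) is $H^{a,b}v_n(i)$, and the left side is $g_n+\alpha_nv_n(i)$. Since $0\le v_n\le R_n/\alpha_n$, (3.1) and its analogue for $B_n(i)$ give (3.3). At a state $i>n$ the function $v_n$ attains its minimum. So $Q^{\phi^n,b}v_n(i)\ge0$, and $H^{\phi^n,b}v_n(i)\ge\kappa_n$. Now apply Lemma 2.4(ii). ∎

**Lemma 3.2.** *Suppose that $g_n\to g<\kappa$ along a subsequence. Along a further subsequence, $v_n$ converges pointwise to some $h:S\to[0,\infty]$, and $\phi^n\to\phi$, $\psi^n\to\psi$ weakly in each state. The set $\{h<\infty\}$ is a trap, and*
$$H^{a,\psi}h(i)\le g\quad\text{for all }a\in A(i),\text{ whenever }h(i)<\infty.\tag{3.4}$$

**Proof.** The limits exist by compactness and a diagonal argument. Choose $i_n\in S_n$ with $v_n(i_n)=0$. Then $Q^{a,\psi^n}v_n(i_n)\ge0$, so (3.3) gives $\operatorname{val}r(i_n,\cdot,\cdot)\le g_n+\varepsilon_n$. As $g<\kappa$, the states $i_n$ remain in a finite set along the subsequence. Hence $h$ vanishes at some state.

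Let $h(i)<\infty$ and $a\in A(i)$. Then $\alpha_nv_n(i)\to0$, and the terms $r(i,a,\psi^n)$ and $q_{ii}(a,\psi^n)v_n(i)$ converge to $r(i,a,\psi)$ and $q_{ii}(a,\psi)h(i)$. For $j\ne i$,
$$\liminf_nq_{ij}(a,\psi^n)v_n(j)\ge q_{ij}(a,\psi)h(j).$$
Fatou's lemma and (3.3) give (3.4).

In particular, $q_{ij}(a,\psi)=0$ for all $a$ when $h(j)=\infty$. By continuity, $q_{ij}(a,b)=0$ for every $b$ in the support of $\psi(\cdot|i)$. Thus $\{h<\infty\}$ is a trap. ∎

### 3.2. Convergence and existence of the value

**Theorem 3.3.** *Under Assumption 2.1, the limit $g^*=\lim_n(g_n\wedge\kappa)$ exists in $[0,\infty]$, and*
$$g^*=\kappa\wedge\inf_iL(i)=\kappa\wedge\inf_iU(i).\tag{3.5}$$
*Moreover:*

(i) *Player 1 has a Markov strategy that guarantees $g^*$ at every state. The stationary strategy $\phi^n$ guarantees $\rho_n$, and $\rho_n\to g^*$.*

(ii) *If $g^*<\kappa$, there are $h\ge0$ and a stationary $\psi$ such that $\{h<\infty\}$ is a trap and (3.4) holds with $g=g^*$. At every state of this trap, the game has value $g^*$ and $\psi$ is optimal.*

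**Proof.** Let $g_-$ and $g_+$ be the lower and upper limits of $g_n\wedge\kappa$. They are also those of $\rho_n$, so $L\ge g_+$ by Lemma 3.1.

If $g_-=\kappa$, then $g_+=\kappa$ and (3.5) holds. If $g_-<\kappa$, apply Lemma 3.2 with $g=g_-$. By Lemma 2.4(i), $\psi$ guarantees $g_-$ on the trap $\{h<\infty\}$. On that trap,
$$g_+\le L\le U\le g_-.$$
This proves the convergence, (3.5) and (ii).

For (i), choose times $0=T_1<T_2<\cdots$ tending to infinity with $\sum_{k\le n}\|v_k\|=o(T_n)$. For $t\in[T_n,T_{n+1})$, let $\pi^1_t=\phi^n$ and $\rho(t)=\rho_n$. Apply Lemma 2.4(ii) on each interval, using the Markov property. For $T\in[T_n,T_{n+1})$ and all $i$ and $\pi^2$,
$$TJ_T(i,\pi^1,\pi^2)\ge\int_0^T\rho(t)\,dt-\sum_{k\le n}\|v_k\|.$$
Since $\rho(t)\to g^*$, the strategy $\pi^1$ guarantees $g^*$. ∎

By (3.5), the condition $g^*<\kappa$ is equivalent to $\inf_iL(i)<\kappa$. This is the game version of near-monotonicity. If it holds and the game is irreducible, then $g_n$ converges to the value at every state. Without irreducibility, no value is asserted outside the trap.

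**Theorem 3.4.** *Suppose that Assumption 2.1 holds, that $\mathcal G$ is irreducible, and that one of the following conditions is satisfied.*

(a) *$\operatorname{val}r(i,\cdot,\cdot)\to\infty$ as $i\to\infty$.*

(b) *The function $r$ is bounded, and $\operatorname{val}r(i,\cdot,\cdot)$ converges as $i\to\infty$.*

(c) *There is $z:S\to[0,\infty)$ such that each $Q^{a,b}z(i)$ is finite and continuous in $(a,b)$, and $\min_{a,b}\{r(i,a,b)-Q^{a,b}z(i)\}\to\infty$.*

*Then $\mathcal G$ has a value, possibly infinite, that does not depend on the initial state. Under (a) or (b), both players have optimal Markov strategies. Under (a), the value is $\lim_ng_n$ and player 2 has an optimal stationary strategy.*

**Proof.** (a) Here $\kappa=\infty$ and the only trap is $S$, so the claims follow from Theorem 3.3. If $g^*=\infty$, every strategy of player 2 is optimal.

(b) By Theorem 3.3, either both players guarantee the same constant everywhere, or player 1 guarantees $\kappa$ everywhere. Now exchange the players and use the payoff rate $\sup r-r$. Definition 2.2 is symmetric under this exchange. So either both players guarantee the same constant, or player 2 guarantees $\kappa$. In every case they guarantee a common constant.

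(c) Choose $C\ge0$ with $r-Qz\ge-C$. For $0<s<1$, the payoff rate
$$r_s=r-sQz=(1-s)r+s(r-Qz)$$
is bounded below and satisfies (a). Let $g(s)$ be the value of the corresponding game. Lemma 3.1 and Theorem 3.3 for that game give strategies $\phi^n$, bounded functions $v_n$ and numbers $\rho_n\to g(s)$ such that $H^{\phi^n,b}(v_n-sz)\ge\rho_n$, where $H$ refers to $r$. Since $v_n-sz$ is bounded above, Lemma 2.4(ii) gives $L\ge g(s)$.

On the other hand, $(1-s)r\le r_s+sC$. Hence, for all states $i$ and $j$,
$$(1-s)U(j)\le g(s)+sC\le L(i)+sC.$$
Let $s\to0$. ∎

**Remark 3.5.** Condition (c) holds for every nonnegative payoff rate, whatever its growth, if $Q^{a,b}w\le-c_1w+d_1$ for all actions, with $w$ a Lyapunov function, $c_1>0$ and $Q^{a,b}w$ continuous. The payoff rates $|r|\le Mw$ of [11] are also covered when Dynkin's formula holds for $w$. Indeed, $E\,w(x(t))$ is bounded, so replacing $r$ with $r-\frac{M+1}{c_1}Qw$ does not change $J$, and the new payoff rate satisfies (a). Thus Theorem 3.4 includes the usual existence result under uniform stability.

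**Example 3.6** (an irreducible game with bounded data and no value). The states are $0$ and the pairs $(k,m)$, with ray $k\in\{1,2,3\}$ and height $m\ge1$. We identify $(k,0)$ with $0$. On each ray, the height increases by one at rate 2 and decreases by one at rate 1. The players act only at $0$, where $A(0)=B(0)=\{1,2\}$. The rates from $0$ into the three rays are
$$1+\mathbf I_{\{a=1,b=2\}},\qquad1+\mathbf I_{\{a=2,b=1\}},\qquad1+\mathbf I_{\{a=b\}}.$$
Let $O$ be the union of the intervals $[l!,(l+1)!)$ with $l$ odd. The payoff rate is $\mathbf I_O(m)$ on ray 1, $1-\mathbf I_O(m)$ on ray 2, and zero elsewhere.

Start at $0$. The law of the height process $m(t)$ does not depend on the strategies, and $m(t)/t\to1$ almost surely. Let $\sigma$ be the time of the last departure from $0$. Let $\xi_t$ and $\zeta_t$ be the probabilities that players 1 and 2 assign to action 1 at time $t$. The process ends on rays 1 and 2 with probabilities
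$$p_1=\tfrac14\big(1+E[\xi_\sigma(1-\zeta_\sigma)]\big),\qquad p_2=\tfrac14\big(1+E[(1-\xi_\sigma)\zeta_\sigma]\big).$$
The times within a factor $1\pm\varepsilon$ of a factorial have upper density at most a constant times $\varepsilon$. Therefore, almost surely, $\mathbf I_O(m(t))=\mathbf I_O(t)$ outside a set of times of density zero.

The fraction of $[0,T]$ covered by $O$ has both 0 and 1 as limit points, so $J=\max\{p_1,p_2\}$. The reply $\zeta=\xi$ gives $L(0)\le5/16$. The better of the replies $\xi\equiv0$ and $\xi\equiv1$ gives $U(0)\ge6/16$.

Theorem 3.3 also shows that the contest over stability always has a winner.

**Corollary 3.7.** *If $\mathcal G$ is irreducible, exactly one of the following holds.*

(i) *There are a stationary $\psi$, a finite set $D$, a constant $d>0$ and $z:S\to[0,\infty)$ such that $Q^{a,\psi}z(i)\le d\,\mathbf I_D(i)-1$ for all $i$ and $a$.*

(ii) *Player 1 has a Markov strategy under which, whatever player 2 does, the expected fraction of $[0,T]$ spent in any finite set tends to zero.*

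**Proof.** Apply Theorem 3.3 to $r(i)=1-2^{-i}$, for which $\kappa=1$. If $g^*=1$, we obtain (ii). If $g^*<1$, then (3.4) gives (i) with $z=2h/(1-g^*)$.

Finally, assume (i), and apply Lemma 2.4(i) with payoff rate $1-\mathbf I_D$ and $u=z/d$. Under $\psi$, the expected fraction of time spent in $D$ has lower limit at least $1/d$. This excludes (ii). ∎

### 3.3. Error bounds and convergence rate

**Assumption 3.8.** There exist a Lyapunov function $w$, a nonempty finite set $D$, a stationary strategy $\psi^0$ of player 2, and constants $d'\ge d\ge1$, $\delta>1$ and $\theta\ge0$ with the following properties.

(i) For all $i\in S$ and $a\in A(i)$,
$$r(i,a,\psi^0)+Q^{a,\psi^0}w(i)\le d\,\mathbf I_D(i)-1.$$

(ii) For $i\in D$ and all $a,b$, we have $Q^{a,b}w^\delta(i)\le d'$. For $i\notin D$ and all $a,b$,
$$r(i,a,b)\ge d\qquad\text{and}\qquad Q^{a,b}w^\delta(i)\le\theta\,w^{\delta-1}(i)\big(r(i,a,b)-d\big).$$

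Part (i) concerns a single strategy, and it is close to necessary. Suppose that the game is irreducible, that $\min_{a,b}r(i,a,b)\to\infty$, and that the value is finite. Then (3.4) gives $H^{a,\psi}(2h+1)\le2g^*-r$. So the inequality in (i) holds for $2h+1$, although this function need not be a Lyapunov function.

Part (ii) is a growth bound. For instance, if $r\ge cw$ and $Q^{a,b}w^\delta\le Cw^\delta$ with $c,C>0$, it holds for any $\theta>C/c$ once $D$ and $d'$ are large enough.

Define
$$\gamma=\frac{\delta-1}{1+\theta},\qquad K_n=\max_Dv_n,\qquad\Delta_n=\Big(\theta(K_n+1)+\max_Dw^\delta\Big)\Big(\frac{K_n+1}{K_n+w(n+1)}\Big)^{\gamma}.$$
These numbers are known once $\mathcal G_n$ has been solved.

**Lemma 3.9.** *Under Assumption 3.8, if $\varepsilon_n<1$, then $v_n+1\le w+K_n$.*

**Proof.** The function $v_n-w$ tends to $-\infty$, so it attains its maximum at some state $i$. Suppose that this maximum exceeds $K_n-1$. Since $w\ge1$ and $K_n\ge0$, we have $i\in S_n\setminus D$. By (3.3) and Assumption 3.8(i),
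$$Q^{\phi^n,\psi^0}(v_n-w)(i)\ge g_n-\varepsilon_n+1>0.$$
This is impossible at a maximum. ∎

The next theorem needs no irreducibility.

**Theorem 3.10.** *Suppose that Assumptions 2.1 and 3.8 hold, and let $n$ satisfy*
$$D\subseteq S_n,\qquad2\varepsilon_n+\alpha_n\|v_n\|\le1,\qquad K_n+2\Delta_n\le w(n+1).\tag{3.6}$$
*Then, for every $i\in S$,*
$$g_n-\varepsilon_n\le L(i)\le U(i)\le g_n+\varepsilon_n+\alpha_n\|v_n\|+2d'\Delta_n.\tag{3.7}$$
*The strategy $\phi^n$ guarantees the lower bound. The upper bound is guaranteed by an explicit stationary strategy $\widehat\psi^n$, which equals $\psi^n$ on a subset of $S_n$ and $\psi^0$ elsewhere.*

**Proof.** Write $N=w(n+1)$, $K=K_n$, $\Delta=\Delta_n$ and $v=v_n+1$. By Lemma 3.9, $1\le v\le w+K$.

*Step 1: the lower bound.* Assumption 3.8(i) and Lemma 2.4(i) give $U\le d-1$, so $\rho_n\le d-1$. Since $D\subseteq S_n$, we have $\kappa_n\ge d$. Therefore $\rho_n=g_n-\varepsilon_n\le d-1$, and Lemma 3.1 gives the lower bound. Together with (3.3) and (3.6), this also yields
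$$Q^{a,\psi^n}v(i)\le d-r(i,a,\psi^n)\qquad\text{for }i\in S_n,\ a\in A(i).\tag{3.8}$$

*Step 2: interpolation.* For $x\in[1,N]$ define
$$p(x)=\Big(\frac{x+K}{N+K}\Big)^\gamma,\qquad f_x=p(x)\big(\theta v+x^{1-\delta}w^\delta\big),\qquad F(i)=\min_{1\le x\le N}f_x(i).$$
This function has three properties.

First, $F\le f_1\le\Delta$ on $D$.

Second, $F\ge w$ off $S_n$. Indeed, $p(x)\ge(x/N)^\gamma\ge(x/N)^{\delta-1}$. So $F\ge N^{1-\delta}w^\delta$, and $w\ge N$ off $S_n$.

Third, for $i\in S_n$ the minimum is attained at some $x\in[w(i),N]$. To see this, let $1\le x\le w(i)$ and put $y=x^{1-\delta}w^\delta(i)$. Then $y\ge w(i)\ge x$, so
$$\max\{v(i),y\}\le y+K\le y\,\frac{x+K}{x}.$$
Using $\delta-1=\gamma(1+\theta)$, we obtain
$$\frac{\partial f_x(i)}{\partial x}=\gamma\,p(x)\Big(\frac{\theta v(i)+y}{x+K}-\frac{(1+\theta)y}{x}\Big)\le0.$$
Thus $x\mapsto f_x(i)$ is nonincreasing on $[1,w(i)]$.

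*Step 3: the drift of $F$.* Fix $i\in S_n$ and $a\in A(i)$, and take a minimizer $x\ge w(i)$. By (2.1),
$$Q^{a,\psi^n}F(i)\le Q^{a,\psi^n}f_x(i).$$
If $i\notin D$, then (3.8) and Assumption 3.8(ii) bound the right side by
$$p(x)\,\theta\,\big(r(i,a,\psi^n)-d\big)\Big[\big(w(i)/x\big)^{\delta-1}-1\Big]\le0.$$
If $i\in D$, then, since $v\ge1$ and $w\ge1$, they bound it by
$$p(x)\big(\theta d+x^{1-\delta}d'\big)\le d'f_x(i)=d'F(i)\le d'\Delta.$$
Hence $Q^{a,\psi^n}F\le d'\Delta$ on $S_n$.

*Step 4: splicing.* Put
$$u_1=v_n+2F,\qquad u_2=w+K+2\Delta,\qquad u=u_1\wedge u_2,\qquad Z=\{u_1<u_2\}.$$
The first property of $F$ gives $D\subseteq Z$. Off $S_n$, the second property and (3.6) give $u_1\ge2w\ge w+N\ge u_2$, so $Z\subseteq S_n$. Let $\widehat\psi^n$ equal $\psi^n$ on $Z$ and $\psi^0$ off $Z$.

For $i\in Z$, (2.1), (3.3) and Step 3 give
$$H^{a,\widehat\psi^n}u(i)\le H^{a,\psi^n}u_1(i)\le g_n+\varepsilon_n+\alpha_n\|v_n\|+2d'\Delta.$$
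For $i\notin Z$ we have $i\notin D$, and (2.1) gives
$$H^{a,\widehat\psi^n}u(i)\le H^{a,\psi^0}w(i)\le-1.$$
Since $u$ is finite and nonnegative, Lemma 2.4(i) completes the proof. ∎

**Theorem 3.11.** *Suppose that Assumptions 2.1 and 3.8 hold and that every trap contains $D$, as is the case when $\mathcal G$ is irreducible. Then $\mathcal G$ has the finite value $g^*$ at every state, and the following hold.*

(i) *If $\varepsilon_n\le w(n+1)^{-\gamma}$ and $\alpha_n\le w(n+1)^{-1-\gamma}$, there is $C<\infty$ such that, for all large $n$,*
$$|g_n-g^*|\le C\,w(n+1)^{-(\delta-1)/(1+\theta)}.$$
*The strategies $\phi^n$ and $\widehat\psi^n$ guarantee the value up to the same error.*

(ii) *The optimality equation $g^*=\operatorname{val}H^{\cdot,\cdot}h(i)$, $i\in S$, has a solution $h\ge0$ with $h/w$ bounded. Both players have optimal stationary strategies.*

**Proof.** By (3.5), $g^*$ does not depend on the sequences $\alpha_n,\varepsilon_n$, so we take them as in (i). Since $U\le d-1<d\le\kappa$, Theorem 3.3 gives $g_n\to g^*<\kappa$. By Lemma 3.2, every subsequence of $\{v_n\}$ has a further subsequence whose limit is finite on a trap, and hence on $D$. Therefore $K:=\sup_nK_n<\infty$.

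(i) For large $n$, Lemma 3.9 gives $\|v_n\|\le w(n+1)+K$. Thus $\varepsilon_n$, $\alpha_n\|v_n\|$ and $\Delta_n$ are all $O(w(n+1)^{-\gamma})$. So (3.6) holds for large $n$. Then (3.7) gives $L=U=g^*$ and the stated estimates.

(ii) Take $h,\phi,\psi$ from Lemma 3.2. By Lemma 3.9, $h+1\le Mw$ with $M=K+1$. Hence (3.4) holds on all of $S$, and $\psi$ is optimal.

For each $i$, Assumption 3.8(ii) bounds $\sum_{j\ne i}q_{ij}(a,b)w^\delta(j)$ uniformly in $(a,b)$. Since $v_n\le Mw$ for large $n$ and $\delta>1$, the tails of the series $Q^{\phi^n,b}v_n(i)$ are small uniformly in $n$. We may therefore pass to the limit in (3.3), which gives
$$H^{\phi,b}h(i)\ge g^*\qquad\text{for all }i\text{ and }b.\tag{3.9}$$
Together with (3.4), this is the optimality equation.

It remains to prove that $\phi$ is optimal. Lemma 2.4(ii) does not apply directly, because $h$ may be unbounded. For integers $k$ with $2^k>\max_Dw^\delta$, put
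$$h_k=(h+1-2^{-k}w^\delta)^+,\qquad t_k=2^{-k}w^{\delta-1}.$$
The function $h_k$ is positive on $D$ and vanishes where $t_k\ge M$. In particular, it is bounded.

If $h_k(i)=0$, then $i\notin D$ and $H^{\phi,b}h_k(i)\ge r(i,\phi,b)\ge d\ge g^*$. If $h_k(i)>0$, then (2.1) and (3.9) give $H^{\phi,b}h_k(i)\ge g^*-2^{-k}Q^{\phi,b}w^\delta(i)$. In both cases,
$$H^{\phi,b}h_k(i)\ge g^*-2^{-k}d'-\theta\,t_k(i)\,\mathbf I_{\{t_k(i)<M\}}\,r(i,\phi,b).$$
The numbers $t_k(i)$ form a geometric sequence with ratio $1/2$, so $\sum_kt_k(i)\mathbf I_{\{t_k(i)<M\}}\le2M$.

For large $m$, let $\bar h$ be the average of $h_{m+1},\dots,h_{2m}$, and let $c_m=1+2M\theta/m$. Averaging the last inequality and dividing by $c_m$ gives
$$H^{\phi,b}(\bar h/c_m)\ge(g^*-2^{-m}d')/c_m.$$
By Lemma 2.4(ii), $\phi$ guarantees the right side. Letting $m\to\infty$, it guarantees $g^*$. ∎

**Remark 3.12.** The state process enters the proofs of Theorems 3.3, 3.4, 3.10 and 3.11 only through Lemma 2.4 and the Markov property. These theorems therefore also hold for discrete-time games, with $Q=P-I$ for the transition matrices $P$.

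## 4. Application to population systems

### 4.1. A population that can be supercritical

Let $A$ and $B$ be compact metric action spaces. In a population of size $i$, births and immigration occur at total rate $\lambda(a,b)i+\nu(a,b)$, and deaths at rate $\mu(a,b)i$. Player 2 pays at rate $r(i,a,b)=i+\ell(a,b)$. The functions $\lambda,\ell\ge0$ and $\mu,\nu>0$ are continuous. Define
$$\beta_*=\operatorname{val}(\lambda-\mu),\qquad\beta^*=\max_{a,b}(\lambda-\mu).$$
If $\beta^*>0$, some pair of actions makes the chain transient. Then no Lyapunov function satisfies the drift condition of [11].

**Proposition 4.1.** *This game has the value $g^*=\lim_ng_n$ at every state. The value is finite if and only if $\beta_*<0$. If $\beta_*<0<\beta^*$, both players have optimal stationary strategies, and for each $s<|\beta_*|/\beta^*$ a suitable choice of $\alpha_n,\varepsilon_n$ gives $|g_n-g^*|=O(n^{-s})$.*

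**Proof.** The birth rates grow at most linearly, so the process is nonexplosive and has locally bounded second moments. The game is irreducible, and Theorem 3.4(a) applies.

If $\beta_*\ge0$, let player 1 always use an optimal mixed action of the game $\lambda-\mu$. Dynkin's formula gives $E\,x(t)\ge t\min\nu$, so the value is infinite.

If $\beta_*<0$, let $\psi^0$ always use an optimal mixed action of player 2 in that game. Take $w(i)=1+ci$ with $c>1/|\beta_*|$. Then
$$H^{a,\psi^0}w(i)\le(1+c\beta_*)i+\max\ell+c\max\nu.$$
So Assumption 3.8(i) holds and the value is finite. Moreover, uniformly in the actions,
$$Q^{a,b}w^\delta(i)\le\delta c\,w^{\delta-1}(i)\big(\beta^*i+O(1)\big).$$
When $\beta^*>0$, Assumption 3.8(ii) therefore holds for all $\delta>1$ and $\theta>\delta c\beta^*$, after enlarging $D$ and $d'$. The supremum of $(\delta-1)/(1+\theta)$ over these choices of $c,\delta,\theta$ is $|\beta_*|/\beta^*$. Apply Theorem 3.11. ∎

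**Remark 4.2.** Queueing networks are handled similarly. Consider an irreducible game on $\mathbb N^k$ with bounded rates, bounded jumps, and $c|x|\le r\le C(1+|x|)$ for some $c,C>0$. Suppose that player 2 has a stationary strategy under which the drift of $|x|^2$ is at most $-c|x|$ outside a finite set, whatever player 1 does. Enumerate the states by increasing Euclidean norm, and take $w=1+C'|x|^2$ with $C'$ large. Since $Q^{a,b}w^2=O(1+|x|^3)$, Assumption 3.8 holds with $\delta=2$ and some finite $\theta$. For a fixed network, accuracy $\varepsilon$ is thus reached with a number of states polynomial in $1/\varepsilon$.

### 4.2. Catastrophes and optimality of the rate

**Proposition 4.3.** *Let $\delta>1$, $\theta\ge0$ and $\gamma=(\delta-1)/(1+\theta)$. There are irreducible games $\mathcal G$ and $\mathcal G^{(n)}$, $n\ge1$, that satisfy Assumptions 2.1 and 3.8 with these $\delta,\theta$ and with common $w,D,d,d'$, and that have the following properties.*

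(i) *The games $\mathcal G$ and $\mathcal G^{(n)}$ have the same payoff rate and the same transition rates out of the states in $S_n$.*

(ii) *For some $c_0>0$ and all large $n$, their values differ by at least $c_0\,w(n+1)^{-\gamma}$.*

Consequently, an estimate based on $w$, the constants of Assumption 3.8 and the data at the states in $S_n$ errs by at least $\frac12c_0\,w(n+1)^{-\gamma}$ on one of the two games.

**Proof.** Each player has a single action. Let $r(i)=w(i)=i+1$ and $d=2+1/\gamma$. In $\mathcal G$, births $i\to i+1$ and, for $i\ge1$, catastrophes $i\to0$ occur at the respective rates
$$\lambda_i=\frac{i+1}{\gamma},\qquad\eta_i=1+\frac1\gamma+\frac{c}{i+1},$$
where $c\ge2d$ is fixed below. The chain is irreducible and nonexplosive.

At state $0$ we have $r+Qw=d-1$. For $i\ge1$,
$$r(i)+Qw(i)=\eta_i-c\le d-1-c/2\le-1.$$
Write $y=i+1$. Since $(\delta-1)/\gamma=1+\theta$, there is a constant $C$, depending only on $\delta$ and $\gamma$, such that
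$$Qw^\delta(i)=\frac y\gamma\big((y+1)^\delta-y^\delta\big)-\eta_i(y^\delta-1)\le\theta y^\delta+(C-c)y^{\delta-1}+\eta_i.$$
Take $c>C+\theta d$. For large $i$, the right side is then at most $\theta y^{\delta-1}(y-d)$. So Assumption 3.8 holds with a suitable $D\ni0$ and $d'$.

Obtain $\mathcal G^{(n)}$ by replacing $\eta_i$ with $\eta_i+1$ for $i>n$. This can only decrease $Qw$ and $Qw^\delta$, so the assumptions hold with the same constants.

In a cycle of $\mathcal G$ between entrances to $0$, the expected time spent in state $i$ is
$$t_i=\frac1{\lambda_i}\prod_{k=1}^i\Big(1+\frac{\eta_k}{\lambda_k}\Big)^{-1}.$$
Since $\eta_k/\lambda_k=(1+\gamma)/(k+1)+O(k^{-2})$, the numbers $t_i(i+1)^{2+\gamma}$ lie between two positive constants.

Let $t_i'$ be the corresponding times for $\mathcal G^{(n)}$. Then $t_i'\le t_i$, with equality for $i\le n$. For $i\ge2n$,
$$\frac{t_i'}{t_i}\le\prod_{k=n+1}^{2n}\frac{\lambda_k+\eta_k}{\lambda_k+\eta_k+1},$$
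and this product tends to $2^{-\gamma}<1$ as $n\to\infty$.

By the renewal–reward theorem, the two values are $g=\sum_it_ir(i)/\sum_it_i$ and $g'=\sum_it'_ir(i)/\sum_it'_i$. Hence there are constants $c_1,c_0>0$ such that, for large $n$,
$$g-g'=\frac{\sum_{i>n}(t_i-t_i')(r(i)-g)}{\sum_it_i'}\ge c_1\sum_{i\ge2n}i^{-1-\gamma}\ge c_0\,w(n+1)^{-\gamma}.\qquad∎$$
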